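\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=2.4em}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Sharp Type-II Error Bounds for Test Supermartingales\\[3pt]
from e-Power Alone}
\author{Claude}
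\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A lower bound $c$ on the conditional e-power of a test supermartingale gives no
type-II guarantee that is uniform over testing problems. An experimenter,
however, faces one problem and chooses among designs. We fix the problem, with
$D=\KL(P_1\|P_0)<\infty$, and determine the worst type-II error over all designs
of e-power at least $c$, under no tail hypothesis.

Put $\ell=\log\frac1\alpha$. At horizons $t$ beyond $\ell/c$ the worst
fixed-horizon error is asymptotically $g=(D-c)t/(Dt-\ell)$, so at a fixed level
the guaranteed power tends to $c/D$. For small $\alpha$ the worst sequential error
is asymptotically $\bar g=g\ell/(ct)$. If the bets are chosen in advance, the two
values become $1-e^{-g}$ and $1-e^{-\bar g}$. The upper bounds hold for every such
problem, and they are matched whenever $P_1$ has no atoms.

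The last value rests on a sharp first-passage inequality for sums of independent
nonnegative variables. It improves the gambler's-ruin bound $p$ to $1-e^{-p}$, and
extends the limiting form of Feige's inequality from the terminal sum to the whole
path. We also show, under a moment condition on the likelihood ratio, that
decreasing e-powers $c_n\to0$ force power one exactly when
$\sum_n c_n/\log(1/c_n)$ diverges.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $X_1,X_2,\dots$ be i.i.d., with law $P_0$ under the null $\Prob_0$ and law
$P_1$ under the alternative $\Prob_1$. A design multiplies conditional e-variables
$E_n$ into a wealth $W_t$, and rejects at the first time $\tau_\alpha$ at which
$W_t>\frac1\alpha$. Every design has level $\alpha$. Its fixed-horizon and
sequential type-II errors,
\[
  \gamma_t(\alpha)=\Prob_1\bigl(W_t\le\tfrac1\alpha\bigr),\qquad
  \bar\gamma_t(\alpha)=\Prob_1(\tau_\alpha>t),
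\]
depend on the bets. Often all that is known about those is a lower bound $c$ on
the conditional e-power $\E_{\Prob_1}[\log E_n\mid\Fc_{n-1}]$.

\subsection*{Fixing the problem}

Forr\'e \cite[Thm.~3.7]{CEIL} shows that for any $c$, $\alpha$ and $t$ there are
hypotheses, and a design of e-power $c$, with $\bar\gamma_t(\alpha)$ as close to
one as desired. In \cite{LAD} he therefore builds a ladder of hypotheses on the
lower tail of $\log E_n$, each of which yields an exponential bound.

In that counterexample the hypotheses are chosen together with the design, and the
estimates on the ladder make no use of the null \cite[Rem.~3.4]{LAD}. But once
$(P_0,P_1)$ is fixed, being an e-variable has consequences under the alternative:
no design can outgrow the likelihood ratio. This raises a question below the
first rung. \emph{In a given testing problem, how large can the type-II error of a
design of e-power $c$ be?}

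\subsection*{Four values}

Write $D=\KL(P_1\|P_0)$ and $\ell=\log\frac1\alpha$, let $0<c<D$, and for
$t>\ell/c$ put
\begin{equation}\label{eq:g}
  g:=\frac{(D-c)\,t}{Dt-\ell},\qquad
  \bar g:=\frac{\ell}{ct}\,g=\frac{\ell/c-\ell/D}{t-\ell/D}.
\end{equation}
Theorem~\ref{thm:main} shows that the worst errors are asymptotically as follows.
\begin{center}
\begin{tabular}{@{}lcc@{}}
\toprule
 & fixed horizon & sequential\\
\midrule
bets may depend on the past & $g$ & $\bar g$\\
bets are scheduled in advance & $1-e^{-g}$ & $1-e^{-\bar g}$\\
\bottomrule
\end{tabular}
\end{center}
So e-power does guarantee power once it is measured against $D$. At a fixed level
and a long horizon the guarantee is the efficiency $c/D$ itself. For scheduled
bets it is $e^{-(1-c/D)}$, which exceeds $1/e$ however small $c$ is.

\subsection*{A gambler who cannot stop}

The first row needs only Markov's inequality and a matching construction. The
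main work is in the last entry. A gambler with capital $b$ who plays fair games
gains $d$ before ruin with probability at most $b/(b+d)$. Attaining this requires
reacting to the outcomes, or risking much in one round. Suppose that the games are
independent and fixed in advance, that each can lose only a little, and that all
of them must be played. Theorem~\ref{thm:passage} shows that the best chance is then
\[
  1-\exp\Bigl(-\frac{b}{b+d}\Bigr).
\]

\subsection*{Relation to earlier work, and scope}

That the ratio of any wealth to the log-optimal one is a supermartingale is
classical \cite{Bre61,AC88}. So is the use of truncation to bound a mean passage
time with dependent increments \cite{CR63}. Proposition~\ref{prp:finite} applies
these two ideas. Growth rates and mean rejection times of \emph{optimal} designs
are studied in \cite{Bre61,WSJ25}. Our subject is the error probability of the
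\emph{worst} design with a given e-power.

Bounding the upper tail of a sum of independent nonnegative variables from their
means is the problem of Samuels \cite{Sam66} and Feige \cite{Fei06}. Feige's
conjectured constant $1/e$ was recently established \cite{FHW26} by combining a
theorem of Vlassis and Thomas \cite{VT26} with Gr\"unbaum's inequality
\cite{Gru60}. The special case of Theorem~\ref{thm:passage} without a barrier is a
limiting form of that result, and we do not claim it as new. Those results concern
the terminal sum, and would bound the sequential error only by $1-e^{-g}$.

Our proof borrows from \cite{VT26} the idea of comparing a product law with
chains driven by exponential variables, by inserting one element at a time. What
is new is that the comparison can be run in time order in the presence of a
barrier, and that a weak form of log-concavity survives absorption at the barrier.
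No result of these papers is assumed.

Section~\ref{sec:main} states the type-II bounds and Section~\ref{sec:passage} the
first-passage inequality. Section~\ref{sec:vanishing} treats e-powers that tend to
zero. The proofs are collected in Appendix~\ref{app:proofs}, and the classical
facts they use in Appendix~\ref{app:quoted}.

\section{Setup and notation}

\begin{definition}[The setting]
Let $P_1\ll P_0$ be probability measures on one space. Put $R:=dP_1/dP_0$ and
assume $D:=\E_{P_1}[\log R]\in(0,\infty)$. Let $\Prob_i:=P_i^{\otimes\mathbb N}$,
with coordinates $X_n$ and natural filtration $(\Fc_n)$. A \emph{design} is an
adapted nonnegative sequence $(E_n)$ with $\E_{\Prob_0}[E_n\mid\Fc_{n-1}]\le1$. We
write $L_n:=\log E_n$ and $W_t:=\prod_{n\le t}E_n$. For $\alpha\in(0,1)$, the
symbols $\ell$, $\tau_\alpha$, $\gamma_t$ and $\bar\gamma_t$ are as in the
introduction.
\end{definition}

When a design is under discussion, $\Prob$ and $\E$ without a subscript refer to
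$\Prob_1$.

\begin{definition}[Certificates, and two classes of designs]
A design has the \emph{certificate} $(c_n)$, a sequence of positive numbers, if
$\E[L_n\mid\Fc_{n-1}]\ge c_n$ a.s.\ for all $n$. It is \emph{scheduled} if each
$E_n$ is a function of $X_n$ alone. The class of designs with the constant
certificate $c$ is $\Ac_c$, and $\Sc_c\subset\Ac_c$ is the subclass of scheduled
designs.
\end{definition}

We compare every design with the likelihood ratio. Put
\[
  G_t:=\sum_{n\le t}\log R(X_n),\qquad \xi_n:=\log R(X_n)-L_n,\qquad
  Z_t:=\sum_{n\le t}\xi_n ,
\]
so that $\log W_t=G_t-Z_t$. We call $Z$ the \emph{regret}. The walk $G$ does not
depend on the design, and the law of large numbers gives
\begin{equation}\label{eq:lln}
  \max_{k\le t}|G_k-Dk|=o(t)\quad\text{a.s.},\qquad \E|G_t-Dt|=o(t).
\end{equation}
Finally, let $\omega(r):=\E_{P_1}[(\log R-\frac r2)_+]+e^{-r/2}$, which tends to
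$0$ as $r\to\infty$.

\begin{lemma}[What the null contributes]\label{lem:regret}
For a design with certificate $(c_n)$, and all $x,r>0$,
\begin{enumerate}
\item $\E[e^{-\xi_n}\mid\Fc_{n-1}]\le1$ and $\E[\xi_n\mid\Fc_{n-1}]\le D-c_n$;
\item $\Prob(\inf_tZ_t\le-x)\le e^{-x}$;
\item $\E[(L_n-r)_+\mid\Fc_{n-1}]\le\omega(r)$.
\end{enumerate}
\end{lemma}

\section{Type-II error from e-power alone}\label{sec:main}

\subsection{Bounds at a finite horizon}

\begin{proposition}[Explicit bounds]\label{prp:finite}
Consider a design with certificate $(c_n)$.
\begin{enumerate}
\item If $Dt>\ell$, then
\[
  \gamma_t(\alpha)\ \le\
  \frac{\sum_{n\le t}(D-c_n)+1+\E(Dt-G_t)_+}{Dt-\ell}.
\]
\item If $0<r_1\le r_2\le\cdots$ satisfy $\omega(r_n)<c_n$, then
\[
  \sum_{n\ge1}\frac{c_n-\omega(r_n)}{r_n}\,\Prob(\tau_\alpha\ge n)\ \le\
  1+\frac{\ell}{r_1}.
\]
In particular, on $\Ac_c$ and for every $r$ with $\omega(r)<c$,
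\begin{equation}\label{eq:mean}
  t\,\bar\gamma_t(\alpha)\ \le\ \E\tau_\alpha\ \le\ \frac{\ell+r}{c-\omega(r)} .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{The worst case}

We write $u\sim v$ when $u/v\to1$.

\begin{theorem}[Worst type-II error at a given e-power]\label{thm:main}
Fix $0<c<D$ and $\eps>0$, and suppose that $P_1$ has no atoms. Let $(t,\ell)$ vary
subject to $ct\ge(1+\eps)\ell$, and let $g,\bar g$ be as in \eqref{eq:g}.
\begin{enumerate}
\item \emph{(Fixed horizon.)} As $t\to\infty$,
\[
  \sup_{\Ac_c}\gamma_t(\alpha)\sim g,\qquad
  \sup_{\Sc_c}\gamma_t(\alpha)\sim1-e^{-g}.
\]
The second relation also holds for the supremum over i.i.d.\ products in $\Sc_c$.
\item \emph{(Sequential.)} As $\ell\to\infty$, however fast $t$ grows,
\[
  \sup_{\Ac_c}\bar\gamma_t(\alpha)\sim\bar g,\qquad
  \sup_{\Sc_c}\bar\gamma_t(\alpha)\sim1-e^{-\bar g}.
\]
\item \emph{(Sequential, fixed level.)} For fixed $\alpha$, both suprema in
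\textup{(b)} are of exact order $1/t$ as $t\to\infty$.
\end{enumerate}
All the upper bounds remain valid if $P_1$ has atoms.
\end{theorem}

\begin{remark}[Sample size]
Fix a target error $\beta\in(0,1)$. By part (b), as $\alpha\to0$, the first horizon
at which every design in $\Ac_c$ has $\bar\gamma_t(\alpha)\le\beta$ is asymptotic to
\[
  \frac\ell D+\frac1\beta\Bigl(\frac\ell c-\frac\ell D\Bigr).
\]
The mean delay relative to the likelihood ratio must be budgeted $1/\beta$ times
over.
\end{remark}

\begin{remark}[A jump at $t=\ell/c$]
If $ct\le(1-\eps)\ell$ and $\ell\to\infty$, then both errors of the design
$E_n=e^{c-D}R(X_n)$ tend to one, by \eqref{eq:lln}. At $t=\ell/c$ we have
$g=\bar g=1$. The limiting worst case over $\Ac_c$ is therefore continuous there,
while the one over $\Sc_c$ jumps from $1$ to $1-1/e$.
\end{remark}

\begin{remark}[Atoms]
The worst designs bet the likelihood ratio and discard almost all their wealth on
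an event of probability of order $1/t$. On a finite alphabet there is no such
event. There the certificate forces bounded log-increments, and rung~5 of
\cite{LAD} gives an exponential bound. If designs may randomise, that is, if an
independent uniform variable is adjoined to each observation, then
Theorem~\ref{thm:main} applies in full to every pair with $0<D<\infty$.
\end{remark}

\section{A first-passage inequality}\label{sec:passage}

The increments of the regret of a scheduled design are independent. The condition
$\E e^{-\xi_n}\le1$ below holds for them, and also for any nonnegative variables.

\begin{theorem}[Gambler's ruin with independent increments]\label{thm:passage}
Fix $m>0$, $b\ge0$ and $d>0$. For each $t$ let $\xi_1,\dots,\xi_t$ be independent
real random variables, whose laws may depend on $t$, with $\E e^{-\xi_n}\le1$ and
$\E\xi_n\le m$. Put $Z_k=\xi_1+\dots+\xi_k$. Then
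\[
  \limsup_{t\to\infty}\
  \Prob\Bigl(\min_{k\le t}\,(Z_k-mk)\ge-bt,\ \ Z_t-mt\ge dt\Bigr)
  \ \le\ 1-\exp\Bigl(-\frac b{b+d}\Bigr).
\]
For $b\le m$ the bound is attained by nonnegative variables.
\end{theorem}

For nonnegative variables the barrier is inactive when $b=m$, and this is the case
covered by Feige's inequality. The theorem is derived from an inequality for
Poisson sums, which involves no limit.

\begin{proposition}[Poisson form]\label{prp:poisson}
Let $\Yc\subset(0,\infty)$ be finite. Let $(Y_s)_{0\le s\le T}$ start at $0$ and,
independently for each $y\in\Yc$, jump by $y$ at the points of a Poisson process
with piecewise constant rate $\nu_y(s)$. Assume $\sum_yy\,\nu_y(s)=1$ for all $s$.
Then for all $b,d>0$,
\begin{equation}\label{eq:poisson}
  \Prob\bigl(Y_s\ge s-b\ \text{ for all }s\le T,\ \ Y_T\ge T+d\bigr)\ \le\
  1-\exp\Bigl(-\frac b{b+d}\Bigr).
\end{equation}
\end{proposition}

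Theorem~\ref{thm:passage} in turn has an exact consequence outside testing. It
bounds the busy period of a unit-speed server with initial workload $w$, when the
input varies with time and only its load is known.

\begin{corollary}[Busy periods]\label{cor:queue}
Let $I$ be a nondecreasing right-continuous process with independent increments,
with $I_0=0$ and $\E[I_s-I_r]\le\rho(s-r)$ for $r\le s$, where $0<\rho<1$. If $w>0$
and $T>w/(1-\rho)$, then
\[
  \Prob\bigl(w+I_s\ge s\ \text{ for all }s\le T\bigr)\ \le\
  1-\exp\Bigl(-\frac{\rho\,w}{(1-\rho)(T-w)}\Bigr),
\]
and equality holds for some such $I$.
\end{corollary}

\section{Vanishing e-power}\label{sec:vanishing}

If $\sum_nc_n=\infty$ then $\E\log W_t\to\infty$, and one might expect eventual
rejection. The correct condition is stronger by a logarithm.

\begin{theorem}[A series test for power one]\label{thm:series}
Suppose that $P_1$ has no atoms and that $\E_{P_1}[R^\theta]<\infty$ for some
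$\theta>0$. Let $D\ge c_1\ge c_2\ge\dots>0$, and put
\[
  \Sigma_t:=\sum_{n\le t}\frac{c_n}{\log(e+1/c_n)} .
\]
\begin{enumerate}
\item There is a constant $K$, depending only on $(P_0,P_1)$, such that every
design with certificate $(c_n)$ has $\bar\gamma_t(\alpha)\le K(1+\ell)/\Sigma_t$.
If $\Sigma_\infty=\infty$, every such design has power one at every level.
\item If $\Sigma_\infty<\infty$, there is a scheduled design with certificate
$(c_n)$ whose wealth converges $\Prob_1$-a.s.\ to a finite limit. For this design
$\Prob_1(\tau_\alpha<\infty)\to0$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

Thus e-powers of order $1/n$ force rejection. E-powers of order $1/(n\log n)$ do
not, although their sum diverges.

\section{Discussion}

\begin{remark}[What a tail hypothesis is needed for]
In a fixed problem, e-power alone makes the sequential error tend to zero uniformly
over designs, at the rate $1/t$. Further hypotheses, such as those of \cite{LAD},
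are needed for any faster rate. They are also needed for the fixed-horizon error to
tend to zero uniformly, since its worst case at a fixed level tends to $1-c/D$.
\end{remark}

\begin{remark}[Composite nulls]
The results of Section~\ref{sec:main} use two properties of $R$: it is an
e-variable, and $\E_{P_1}[E/R]\le1$ for every e-variable $E$. For an arbitrary null
on the observation space, the numeraire of \cite{LRR25} has both. If its e-power
$D$ is positive and finite, the same proofs apply to designs in which $E_n$ is, for
each value of the past, an e-variable for that null.
\end{remark}

\begin{remark}[What is not determined]
The extremal designs depend on $t$ and $\alpha$. They must, since a single design
has $\bar\gamma_t(\alpha)=o(1/t)$ by \eqref{eq:mean}. We have not identified the
constant in Theorem~\ref{thm:main}(c). Nor have we found the worst sequential error
among i.i.d.\ products: the upper bound $1-e^{-\bar g}$ applies to them, but our
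extremal schedule changes its bet once.
\end{remark}

\appendix

\section{Deferred proofs}\label{app:proofs}

The proofs follow the order of the statements. The proof of Theorem~\ref{thm:main}
uses Theorem~\ref{thm:passage}, which uses Proposition~\ref{prp:poisson}. That
proposition depends on nothing earlier.

\subsection{The regret}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
For $\Prob_0$-almost every past, and hence for $\Prob_1$-almost every past,
integrating out $X_n$ gives
$\int(E_n/R)\,dP_1=\int_{\{R>0\}}E_n\,dP_0\le1$. This is the first half of (a). It
implies $\Prob(\xi_n\le-x\mid\Fc_{n-1})\le e^{-x}$, and (c) follows from
\[
  (L_n-r)_+\le\bigl(\log R(X_n)-\tfrac r2\bigr)_++\bigl(-\xi_n-\tfrac r2\bigr)_+ .
\]
In particular the conditional e-power is well defined. The certificate makes $L_n$
integrable and gives the second half of (a). Part (b) is Ville's inequality for the
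supermartingale $e^{-Z_t}$.
\end{proof}

\subsection{The explicit bounds}

\begin{proof}[Proof of Proposition~\ref{prp:finite}]
(a) On $\{\log W_t\le\ell\}$ we have $Dt-\ell\le(Dt-G_t)_++(Z_t)_+$. By
Lemma~\ref{lem:regret}, $\E(Z_t)_+=\E Z_t+\E(Z_t)_-\le\sum_{n\le t}(D-c_n)+1$.
Apply Markov's inequality.

(b) Put $r_0:=r_1$ and
$V_n:=\one\{\tau_\alpha>n\}\bigl(1+(\ell-\log W_n)/r_n\bigr)\ge0$. On
$\{\tau_\alpha\ge n\}$,
\[
  V_n\ \le\ 1+\frac{\ell-\log W_{n-1}-\min\{L_n,r_n\}}{r_n}
  \ \le\ V_{n-1}-\frac{\min\{L_n,r_n\}}{r_n}.
\]
The first inequality also holds when $\tau_\alpha=n$, because the middle expression
is nonnegative. The second uses $r_n\ge r_{n-1}$. Lemma~\ref{lem:regret}(c) now gives
\[
  \E V_n\le\E V_{n-1}-\frac{c_n-\omega(r_n)}{r_n}\,\Prob(\tau_\alpha\ge n).
\]
Sum over $n$ and use $V_0=1+\ell/r_1$. Constant $r_n$ gives \eqref{eq:mean}.
\end{proof}

\subsection{The worst case}

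\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $m:=D-c$. By passing to subsequences we may assume $\ell/t\to a\in[0,c)$. Below,
$\delta\in(0,1)$ is small and fixed, and it is sent to $0$ last.

\emph{Step 1: upper bounds over $\Ac_c$.}
Proposition~\ref{prp:finite}(a) and \eqref{eq:lln} give $\gamma_t\le g+o(1)$, and
$g\ge m/D$. The upper bound in (c) is \eqref{eq:mean}.

For (b), take $r=\sqrt\ell$ in \eqref{eq:mean} to get
$\E\tau_\alpha\le(1+o(1))\ell/c$. Let $u:=\lfloor(1-\delta)\ell/D\rfloor$. By
Lemma~\ref{lem:regret}(b) and \eqref{eq:lln},
\[
  \Prob(\tau_\alpha\le u)\le
  \Prob\bigl(\max_{k\le u}(G_k-Dk)>\tfrac12\delta\ell\bigr)+e^{-\delta\ell/2}=o(1),
\]
uniformly in the design. Since
$\E\tau_\alpha\ge u\,\Prob(\tau_\alpha>u)+(t-u)\bar\gamma_t$, we obtain
\[
  \Bigl(t-\frac\ell D\Bigr)\bar\gamma_t\ \le\
  \ell\Bigl(\frac1c-\frac{1-\delta}D+o(1)\Bigr).
\]
Hence $\bar\gamma_t\le(1+o(1))\bar g$.

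\emph{Step 2: upper bounds over $\Sc_c$.}
Take any sequence of scheduled designs. By Lemma~\ref{lem:regret}(a), their regrets
satisfy the hypotheses of Theorem~\ref{thm:passage}. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
  Z_k\ge-\delta t\quad\text{and}\quad G_k-\ell\ge Dk-(a+\delta)t
  \qquad\text{for all }k\le t .
\end{equation}
On this event, $\log W_t\le\ell$ implies $Z_t-mt\ge dt$ with $d:=c-a-\delta>0$. Also
$Z_k-mk\ge-bt$ for all $k\le t$, with $b:=m+\delta$. Theorem~\ref{thm:passage} gives
\[
  \limsup\gamma_t\le1-\exp\Bigl(-\frac{m+\delta}{D-a}\Bigr),
\]
and $g\to m/(D-a)$.

If \eqref{eq:good} holds and $\tau_\alpha>t$, then $Z_k\ge Dk-(a+\delta)t$ for every
$k\le t$. Average this with $Z_k\ge-\delta t$, using the weights $m/D$ and $c/D$.
The result is $Z_k-mk\ge-bt$ with the smaller value $b:=ma/D+\delta$. Now
$b+d=c(D-a)/D$, so
\[
  \limsup\bar\gamma_t\le1-\exp\Bigl(-\frac{ma+\delta D}{c(D-a)}\Bigr),
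\]
and $\bar g\to ma/(c(D-a))$. This proves the upper bound when $a>0$. When $a=0$ we
have $1-e^{-\bar g}\sim\bar g$, and Step~1 applies.

\emph{Step 3: two designs.}
Let $u\in\{1,\dots,t\}$ be a parameter, and put
\[
  y_n:=(c+\delta)t-\ell+mn,\qquad \pi:=\frac{mu}{y_u}\le1 .
\]
Note that $\delta t\le y_n\le(D+1)t$ for $0\le n\le t$. For $n\le u$ let
$p_n:=m/y_n$ in the adaptive design, and $p_n:=m/y_u$ in the scheduled design. The
set $\{\log R\le D\}$ has positive $P_1$-probability and $P_1$ has no atoms. So for
large $t$ there are sets $A_n\subset\{\log R\le D\}$ with $P_1(A_n)=p_n$. Say that a
\emph{crash} occurs at $n\le u$ if $X_n\in A_n$.
\begin{itemize}
\item The adaptive design has $\xi_n=y_n\one_{A_n}(X_n)$ if $n\le u$ and no crash has
occurred before $n$. Otherwise it has $\xi_n=m$.
\item The scheduled design has $\xi_n=y_u\one_{A_n}(X_n)$ for $n\le u$, and
$\xi_n=m$ for $n>u$.
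\end{itemize}
In both cases $E_n=R(X_n)e^{-\xi_n}\le R(X_n)$ is a conditional e-variable of
conditional e-power exactly $c$. Let $B$ be the event that some crash occurs. In the
adaptive design $1-p_n=y_{n-1}/y_n$, so $\Prob(B)=1-y_0/y_u=\pi$. In the scheduled
design $\Prob(B)\ge1-e^{-\pi}\ge\pi/2$. In both,
\begin{equation}\label{eq:sump}
  \sum_{n\le u}p_n\le\frac{mu}{\delta t}\le\frac{2(D+1)}{\delta}\,\Prob(B).
\end{equation}

\emph{Step 4: their errors.}
Define
\[
  \Omega_1:=\{G_k-Dk\le\delta t\text{ for all }k\le t\},\qquad
  \Omega_2:=\{G_k-Dk\le\delta\ell\text{ for all }k<u\}.
\]
From the first crash up to time $t$, both designs have
$Z_k\ge y_k\ge Dk+\delta t-\ell$. On $\Omega_1$ this gives $\log W_k\le\ell$ at all
those times.

For (a) take $u=t$. Then $\gamma_t\ge\Prob(B)-o(1)$ and
$\pi=mt/((D+\delta)t-\ell)$, which gives both lower bounds. In the scheduled design
we may take all $A_n$ equal, so that it agrees with an i.i.d.\ product up to time
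$t$.

For (b) take $u=\lfloor(1-\delta)\ell/D\rfloor$, and for (c) take $u=1$. On
$\Omega_2$ we then have $\log W_k=G_k\le\ell$ before the first crash, provided one
occurs. Hence $\bar\gamma_t\ge\Prob(B\cap\Omega_1\cap\Omega_2)$. Given $X_n\in A_n$,
the $n$-th increment of $G_k-Dk$ is nonpositive, and the other increments are still
i.i.d.\ with their original law. Deleting the $n$-th increment shows that
\[
  \Prob(\Omega_i^{\mathrm c}\mid X_n\in A_n)\le\Prob(\Omega_i^{\mathrm c})=o(1),
  \qquad i=1,2 .
\]
With \eqref{eq:sump} this yields $\bar\gamma_t\ge(1-o(1))\Prob(B)$.

In case (c), $\pi$ is of order $1/t$. In case (b) we have
$y_u\le\delta t+c(t-\ell/D)$ and $t-\ell/D\ge mt/D$, so
\[
  \pi\ \ge\ \frac{1-\delta-o(1)}{1+\delta D/(cm)}\;\bar g .
\]
Since $1-e^{-\lambda x}\ge\lambda(1-e^{-x})$ for $\lambda\in[0,1]$ and $x\ge0$, both
lower bounds follow.
\end{proof}

\subsection{From Poisson sums to independent sums}

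\begin{proof}[Proof of Theorem~\ref{thm:passage}]
Fix a small $\eps>0$ and let $t$ be large. Constants $C$ depend only on $m$. From
$\Prob(\xi_n\le-x)\le e^{-x}$ we get $\E(\xi_n)_-\le1$, $\E(\xi_n)_-^2\le2$ and
$\E(\xi_n)_+\le m+1$. Hence
\[
  p_n:=\Prob(\xi_n>\eps t)\le\frac{m+1}{\eps t}.
\]
Split $\xi_n=\zeta_n+\beta_n$, where $\beta_n:=\xi_n\one\{\xi_n>\eps t\}$. Then
$1-\E\zeta_n\le\E e^{-\zeta_n}\le1+p_n$, and so
$\E\beta_n+(\E\zeta_n)_+\le m+p_n$.

\emph{Large values.} Let $\beta_n'$ be $\min\{\beta_n,(m+d)t\}$ rounded up to a
multiple of $\eps^2t$. Rounding adds at most $\eps^2tp_n\le(m+1)\eps$ to the mean.
With $T:=m+(m+2)\eps$, it follows for large $t$ that
\[
  \mu_n:=T-\E\beta_n'\ \ge\ (\E\zeta_n)_+ .
\]

\emph{Small values.} Let $\zeta_n'$ be $\eps t$ times a Poisson variable of mean
$\mu_n/(\eps t)$, independent of everything else. The differences
$\zeta_n-\zeta_n'$ are independent, with nonpositive means and variances at most
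$C\eps t$. By Kolmogorov's maximal inequality, all their partial sums up to time $t$
are at most $\eps^{1/3}t$, except on an event of probability $C\eps^{1/3}$. Off that
event, the nondecreasing sums $Z_k':=\sum_{n\le k}(\zeta_n'+\beta_n')$ satisfy
\[
  Z_k'\ge\min\{Z_k-\eps^{1/3}t,\ (m+d)t\}\qquad(k\le t).
\]

\emph{Poissonisation.} By Theorem~\ref{thm:lecam}, we may replace each $\beta_n'$ by
a compound Poisson variable with the same mean and the same finite set of jump sizes.
This changes the sums with probability at most $\sum_np_n^2=o(1)$. After the
replacement, $(Z_k'/t)_{k\le t}$ has the law of $(Y_{kT/t})_{k\le t}$ for a process
$Y$ as in Proposition~\ref{prp:poisson}, with rates constant between grid points.

Since $Y$ is nondecreasing, the event in the theorem implies, off the exceptional
events, that $Y_s\ge s-b'$ for all $s\le T$ and $Y_T\ge T+d'$. Here
$b':=b+C\eps^{1/3}$ and $d':=d-C\eps^{1/3}$. The upper limit is therefore at most
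$1-e^{-b'/(b'+d')}+C\eps^{1/3}$. Let $\eps\to0$.

\emph{Attainment.} Let $u:=\lfloor bt/m\rfloor\le t$. For $n\le u$ let $\xi_n$ take
the values $0$ and $(b+d)t$ with mean $m$, and for $n>u$ let $\xi_n=m$. The event
holds as soon as one of the first $u$ variables is nonzero. The probability of this
tends to $1-e^{-b/(b+d)}$.
\end{proof}

\subsection{The Poisson inequality}

\begin{proof}[Proof of Proposition~\ref{prp:poisson}]
Rescaling time and space by the same factor, assume $b+d=1$. Call the event in
\eqref{eq:poisson} \emph{success}. Steps 1--3 show that $Y$ does no better than some
process whose jump sizes come in a prescribed order. Steps 4 and~5 bound the success
probability of such a process. Throughout, $\eta,\eta_1,\eta_2,\dots$ are independent
standard exponential variables.

\emph{Step 1: words, and an interpolation.}
Let $h_s(z)$ be the probability of success from position $z$ at time $s$:
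\[
  h_s(z):=\Prob\bigl(z+Y_r-Y_s\ge r-b\text{ for all }r\in[s,T],\ \
  z+Y_T-Y_s\ge T+d\bigr).
\]
Then $h_s(z)=0$ for $z<s-b$, and $h_s(z)=1$ for $z\ge T+d$. The events defining
$h_s(z)$ and $h_{s'}(z)$ coincide unless $Y$ jumps between $s$ and $s'$, so $h_s(z)$
is Lipschitz in $s$. For $z>s-b$, away from the discontinuities of the rates,
conditioning on the first jump gives
\begin{equation}\label{eq:backward}
  \partial_sh_s(z)=-\sum_y\nu_y(s)\,[h_s(z+y)-h_s(z)] .
\end{equation}

Fix $n$ with $n\min\Yc\ge T+d$. For a word $w=(y_1,\dots,y_n)\in\Yc^n$ put
\[
  z_k:=\sum_{i\le k}y_i,\qquad \sigma_k:=\sum_{i\le k}y_i\eta_i,\qquad
  B_k:=\{\sigma_i\le z_{i-1}+b\text{ for }1\le i\le k\},
\]
with $z_0=\sigma_0=0$ and $\sigma_{n+1}=\infty$. The \emph{process of $w$} equals
$z_k$ on $[\sigma_k,\sigma_{k+1})$. The event $B_k$ says that it respects the barrier
up to its $k$-th jump. Define
\[
  J_w(s):=\sum_{k=0}^n\Prob(B_k,\ \sigma_k\le s<\sigma_{k+1})\,h_s(z_k).
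\]
This is the probability of success if we follow the process of $w$ until time $s$ and
the increments of $Y$ afterwards. It is Lipschitz in $s$. At $s=0$ it equals the left
side of \eqref{eq:poisson}, for every $w$. The same definition applies to longer
words. Letters after the $n$-th do not affect the value, because $z_n\ge T+d$.

We claim that $J(s):=\max_{w\in\Yc^n}J_w(s)$ is nondecreasing. As $J$ is Lipschitz, it
suffices to show that, for all but finitely many $s$, a word that is maximal at $s$ has
$J_w'(s)\ge0$. So fix $s\in(0,T)$ at which the rates are continuous and such that
$s-b$ is neither $0$ nor a sum of letters. Let $w$ be maximal at $s$, and write
$h=h_s$.

\emph{Step 2: the derivative.}
Let $j:=\min\{k:z_k>s-b\}$. Near $s$, the terms of $J_w$ with $k<j$ vanish. In the
terms with $k\ge j$ we may replace $B_k$ by $B_j$, because $z_{i-1}+b>s$ for $i>j$.
Moreover $\Prob(B_j,\ \sigma_j\le r)=\Prob(B_j)$ for $r$ near $s$, since either $j=0$
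or $z_{j-1}+b<s$.

For $k>j$ let $f_k$ be the density of the measure
$\Prob(B_j,\ \sigma_k\in\cdot\,)$. It is positive and continuous on $(0,\infty)$. It
is log-concave by Theorem~\ref{thm:prekopa}, because $B_j$ is a convex condition on
the $\eta_i$. The waiting time $y_k\eta_k$ has constant hazard rate $1/y_k$ and is
independent of $(B_j,\sigma_{k-1})$. Therefore
\begin{equation}\label{eq:hazard}
  \Prob(B_j,\ \sigma_{k-1}\le s<\sigma_k)=y_kf_k(s).
\end{equation}
Differentiate $J_w$, using \eqref{eq:backward}, \eqref{eq:hazard} and
$\sum_yy\nu_y=1$. This gives
\begin{equation}\label{eq:deriv}
  J_w'(s)=\sum_y\nu_y(s)\sum_{k=j+1}^nf_k(s)\,\Delta_k(y),
\end{equation}
where
\[
  \Delta_k(y):=y\,[h(z_k)-h(z_{k-1})]-y_k\,[h(z_{k-1}+y)-h(z_{k-1})].
\]

\emph{Step 3: inserting a letter.}
Fix $y\in\Yc$. For $j\le k\le n$ let $w^k$ be $w$ with $y$ inserted after its $k$-th
letter, and give the new letter the waiting time $y\eta$. All these words begin with
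the same $j$ letters, so they share the index $j$ and the event $B_j$. This is why the
barrier does not disturb the comparison. Also $J_{w^n}=J_w$.

For $k>j$ let $\tilde f_k$ be the density of
$\Prob(B_j,\ \sigma_k+y\eta\in\cdot\,)$. The processes of $w^k$ and $w^{k-1}$ agree
outside the interval $[\sigma_{k-1},\sigma_k+y\eta)$. Inside it, both start at
$z_{k-1}$; the first moves on to $z_k$ and the second to $z_{k-1}+y$. As in
\eqref{eq:hazard}, the probability that $B_j$ holds and the process is in this
intermediate state at time $s$ is $y\tilde f_k(s)$ for the first process, and
$y_k\tilde f_k(s)$ for the second. Hence
\begin{equation}\label{eq:swap}
  J_{w^k}(s)-J_{w^{k-1}}(s)=\tilde f_k(s)\,\Delta_k(y).
\end{equation}

Put $\rho_k:=f_k(s)/\tilde f_k(s)$ for $k>j$, and $\rho_j:=0$. This sequence is
nondecreasing. Indeed, log-concavity of $f_k$ makes
$\tilde f_k(r)/f_k(r)=\E[f_k(r-y\eta)]/f_k(r)$ nondecreasing in $r>0$. So
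$f_k\ge\rho_k\tilde f_k$ on $(-\infty,s]$. Convolving both sides with the law of
$y_{k+1}\eta_{k+1}$ gives $f_{k+1}(s)\ge\rho_k\tilde f_{k+1}(s)$.

By \eqref{eq:swap} and summation by parts,
\[
  \sum_{k=j+1}^nf_k(s)\Delta_k(y)
  =\sum_{k=j+1}^n(\rho_k-\rho_{k-1})\bigl(J_w(s)-J_{w^{k-1}}(s)\bigr)\ \ge\ 0,
\]
since $w$ is maximal. By \eqref{eq:deriv} the claim holds, and so $J(0)\le J(T)$. It
remains to prove that $J_w(T)\le1-e^{-b}$ for every word $w$.

\emph{Step 4: log-concavity under absorption.}
Fix $w$ and define
\[
  U_0:=b,\qquad \tilde U_k:=U_{k-1}+y_k(1-\eta_k),\qquad
  U_k:=\tilde U_k\,\one\{\tilde U_k>y_k\}.
\]
On $B_k$ we have $U_k=b+z_k-\sigma_k$ a.s., by induction. Let $N\ge1$ be the first
index with $z_N\ge T+d$. Then
\begin{equation}\label{eq:toU}
  J_w(T)=\Prob(B_N,\ \sigma_N\le T)\le\Prob(U_N\ge1).
\end{equation}

We show by induction that $\E U_k=b$ and that $H_k(x):=\E(x-U_k)_+$ is log-concave.
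Both hold for $k=0$, where $H_0(x)=(x-b)_+$. The event $\{\tilde U_k\le y_k\}$ equals
$\{y_k\eta_k\ge U_{k-1}\}$ and has some probability $q_k>0$. Since $U_{k-1}\ge0$, the
memoryless property shows that, given this event, $\tilde U_k$ has the law of
$y_k(1-\eta)$. That law has mean zero.

So $U_k$ is obtained from $\tilde U_k$ by moving the mass of $(-\infty,y_k]$ to its
barycentre $0$. This preserves the mean. It also preserves $\E(x-\,\cdot\,)_+$ for
$x\ge y_k$, as the integrand is then affine on $(-\infty,y_k]$. Thus
\[
  H_k(x)=
  \begin{cases}
    q_k\,x_+, & x\le y_k,\\
    \E\,H_{k-1}(x-y_k+y_k\eta), & x\ge y_k .
  \end{cases}
\]
The first expression is log-concave. The second is log-concave by
Theorem~\ref{thm:prekopa} and the induction hypothesis. The only atom of $U_k$ is at
$0$, so $H_k'(x)=\Prob(U_k\le x)$ is continuous on $(0,\infty)$. The two concave
pieces of $\log H_k$ therefore meet at $y_k$ with equal slopes, and $H_k$ is
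log-concave.

\emph{Step 5: a tangent line.}
Write $H=H_N$ and $\lambda:=H(1)/H'(1)$. Then $0<\lambda\le1$, because $H$ is convex
and $H(0)=0$. Jensen's inequality gives $H(b+\lambda)\ge\lambda$. The tangent to
$\log H$ at $1$ then gives
\[
  \lambda\ \le\ H(1)\,e^{(b+\lambda-1)/\lambda}
  \ =\ \lambda H'(1)\,e^{1-(1-b)/\lambda}\ \le\ \lambda H'(1)\,e^{b},
\]
where the last step uses $b\le1$ and $\lambda\le1$. Hence
$\Prob(U_N\ge1)=1-H'(1)\le1-e^{-b}$. With \eqref{eq:toU} this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:queue}]
Rescale so that $T=1$. The event implies $I_s\ge(s-w)_+\ge\rho(s-w)$ for $s\le1$, and
$I_1\ge1-w$. Apply Theorem~\ref{thm:passage} to $\xi_n=t(I_{n/t}-I_{(n-1)/t})$, with
$m=\rho$, $b=\rho w$ and $d=1-w-\rho$. Here $b+d=(1-\rho)(1-w)$, which gives the
bound. For equality, let jobs of size $b+d$ arrive at Poisson rate $\rho/(b+d)$ during
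$[0,w]$, and let $I$ grow linearly at rate $\rho$ afterwards. The event then holds
exactly when at least one job arrives.
\end{proof}

\subsection{The series test}

\begin{proof}[Proof of Theorem~\ref{thm:series}]
(a) The moment condition makes $\omega$ decay exponentially. So there is $K_0\ge1$,
depending only on $(P_0,P_1)$, such that $r_n:=K_0\log(e+1/c_n)$ satisfies
$\omega(r_n)\le c_n/2$. These $r_n$ are nondecreasing and at least $1$.
Proposition~\ref{prp:finite}(b) gives $\bar\gamma_t\,\Sigma_t/(2K_0)\le1+\ell$.

(b) Let $B:=\{R>1\}$, $\delta:=P_1(B)-P_0(B)>0$ and $\phi:=\one_B-P_1(B)$.
Convergence of the series forces $c_n\to0$. For large $n$ put
$q_n:=4c_n/\log(1/c_n)\le c_n$, a summable sequence, and choose $A_n\subset B$ with
$P_1(A_n)=q_n$. Then $P_0(A_n)\le q_n$. Define
\[
  E_n:=e^{\sqrt{q_n}\,\phi(X_n)}+\frac{\delta}{2\sqrt{q_n}}\,\one_{A_n}(X_n).
\]
Its null mean is at most $1-\delta\sqrt{q_n}+q_n+\frac12\delta\sqrt{q_n}$, which is at
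most $1$ for large $n$. Since $\E_{P_1}\phi=0$ and $|\phi|\le1$, its e-power is at
least
\[
  q_n\Bigl(\log\frac{\delta}{2\sqrt{q_n}}-1\Bigr)\ \ge\
  \tfrac14\,q_n\log\frac1{q_n}\ \ge\ c_n
\]
for large $n$. At the finitely many remaining steps, bet $R(X_n)$.

Under $\Prob_1$, only finitely many of the events $\{X_n\in A_n\}$ occur, by the
Borel--Cantelli lemma. The series $\sum_n\sqrt{q_n}\,\phi(X_n)$ converges a.s., because
its terms are independent and centred with summable variances. So $\log W_t$ converges
a.s.\ to a finite limit, and $\sup_tW_t<\infty$ a.s.
\end{proof}

\section{Results quoted from the literature}\label{app:quoted}

\begin{theorem}[Ville \cite{Vil39}]
A nonnegative supermartingale $(M_t)$ with $M_0=1$ satisfies
$\Prob(\sup_tM_t\ge x)\le1/x$ for every $x>0$.
\end{theorem}

\noindent This is used under the alternative, in Lemma~\ref{lem:regret}(b).

\begin{theorem}[Pr\'ekopa \cite{Pre73}]\label{thm:prekopa}
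If $F:\mathbb R\times\mathbb R^k\to[0,\infty)$ is log-concave and
$f(x):=\int F(x,v)\,dv$ is finite for all $x$, then $f$ is log-concave. In particular,
a convolution of two log-concave functions is log-concave if it is finite.
\end{theorem}

\noindent This is used in Steps 2 and~4 of the proof of
Proposition~\ref{prp:poisson}.

\begin{theorem}[Le Cam \cite{LeC60}]\label{thm:lecam}
Let $\beta\ge0$ be a random variable with $\Prob(\beta>0)=p$. Let $\beta^*$ be compound
Poisson, with L\'evy measure the law of $\beta$ restricted to $(0,\infty)$. Then
$\beta$ and $\beta^*$ can be coupled so that $\Prob(\beta\ne\beta^*)\le p^2$.
\end{theorem}

\noindent This is used in the proof of Theorem~\ref{thm:passage}.

\end{document}
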